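# How much less than nothing: optimal bounds for every quantum conditional entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gour, Wilde, Brandsen, and Geng defined a quantum conditional entropy as a function of finite-dimensional bipartite states that is additive and monotone under conditional majorization. They proved that, once normalized, it is at least the conditional min-entropy, with equality on maximally entangled states. We strengthen both the bound and the equality. On all pure states, a conditional entropy equals minus a unique average of Rényi entropies of entanglement. This average determines an explicit single-copy lower bound on all mixed states, and the values on product states similarly determine an upper bound. Each bound is itself a conditional entropy, and so is optimal given the values that determine it. In particular, a conditional entropy that agrees with the von Neumann conditional entropy on pure and product states agrees with it everywhere. We also determine exactly which values on pure and product states can occur together, and we classify all conditional entropies on classically flagged mixtures of tensor products of such states. The proofs rest on a duality: passing to the purifying system reverses conditional majorization.

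## 1 Introduction

An observer who is entangled with a quantum system can have negative conditional entropy about it [1], and state merging gives this negativity an operational meaning [2]. Since there are many inequivalent formulas for conditional entropy, one would like to know which of their features follow from physical principles alone.

Gour, Wilde, Brandsen, and Geng [3] studied this question using two postulates, monotonicity and additivity. Their main theorem states that every normalized function $\mathbf H$ obeying the postulates satisfies

$$\mathbf H(A|B)_\rho\ge H_{\min}(A|B)_\rho,\qquad \mathbf H(A|B)_{\Phi_k}=-\log k, \tag{1}$$

where $H_{\min}(A|B)_\rho=-D_{\max}(\rho_{AB}\|I_A\otimes\rho_B)$ and $\Phi_k$ is maximally entangled with Schmidt rank $k$. Ji, Gour, and Wilde [4] later proved the matching upper bound by a conditional max-entropy.

Much more is known classically. Every entropy is an average of Rényi entropies [5, 6], and Rubboli, Haapasalo, and Tomamichel [7] have classified all classical conditional entropies. The quantum bounds of [3, 4], in contrast, are the same for every $\mathbf H$. They do not say how the values of a given conditional entropy on simple states constrain its values elsewhere.

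### 1.1 Summary of results

We first prove that purification reverses conditional majorization, so that the dual of any conditional entropy is a conditional entropy (Theorem 1). It follows that every conditional entropy carries two probability measures on the Rényi orders: a measure $\mu$ describing it on product states, and a measure $\nu$ describing it on pure states.

Our main result (Theorem 2) gives single-copy formulas for the least conditional entropy with a given $\nu$ and the greatest one with a given $\mu$. The lower bound is at least $H_{\min}$ and is attained on every pure state. The bounds of [3] and [4] are the cases in which the relevant measure is concentrated at order zero.

We then find all pairs $(\mu,\nu)$ that occur (Theorem 3). Finally, we extend the classification of [7] from classical states to a class that also contains all pure entangled states (Theorem 4). We do not classify conditional entropies on arbitrary mixed states.

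Several ingredients come from earlier work. General duals were considered in [8] and, for the present postulates, defined in [9]. The functions in our bounds are members or limits of the family of Rubboli, Goodarzi, and Tomamichel [10]; what is new is their extremality. The smallest quantum extension of a Rényi divergence of one fixed order was identified in [11], and our measurements use the pinching method of [12]. Applying Fritz's comparison theorem [13] to conditional majorization is an idea from [7].

### 1.2 Notation

All systems are finite-dimensional, logarithms are binary, and $\|\cdot\|$ is the operator norm. Alice holds $A$ and Bob holds $B$. A bipartite state is *local* if Bob's system is trivial. We write $u_k$ for the local uniform state of rank $k$ and $1$ for $u_1$. The *complement* of $\rho_{AB}$ is the marginal $\rho^c=\psi_{AC}$ of a purification $\psi_{ABC}$.

The Rényi entropy $H_\alpha(p)=\frac1{1-\alpha}\log\operatorname{Tr}p^\alpha$ is extended continuously to $\alpha\in[0,\infty]$. For a Borel probability measure $\mu$ on $[0,\infty]$, we set $H_\mu=\int H_\alpha\,d\mu(\alpha)$.

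## 2 Conditional entropy and its dual

### 2.1 Conditional entropy

We recall the framework of [3]. A channel $\mathcal N_{AB\to AB'}$ is *conditionally mixing* if it sends every state $u_{|A|}\otimes\omega_B$ to a state $u_{|A|}\otimes\omega'_{B'}$ and does not signal from $A$ to $B'$. By [14], the second condition holds exactly when $\mathcal N$ is an isometry $B\to RB'$ followed by a channel $AR\to A$. Bob may therefore send quantum information to Alice, which the smaller class used in the review [15] does not allow.

We write $\rho_{AB}\succ\sigma_{A'B'}$ if a conditionally mixing channel maps $\rho$ to $\sigma$ after $A$ and $A'$ are embedded isometrically in a common system.

**Definition 1.** A *conditional entropy* is a real function $\mathbf H(\rho)=\mathbf H(A|B)_\rho$ of bipartite states such that

1. $\rho\succ\sigma$ implies $\mathbf H(\rho)\le\mathbf H(\sigma)$;
2. $\mathbf H(\rho\otimes\sigma)=\mathbf H(\rho)+\mathbf H(\sigma)$;
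3. $\mathbf H(u_2)=1$.

Such a function is invariant under local isometries and satisfies $\mathbf H(\omega_A\otimes\tau_B)=\mathbf H(\omega_A)$ and $\mathbf H(u_k)=\log k$ [3].

### 2.2 Duality

For an operator $V=\sum_{a,a'}|a'\rangle\langle a|\otimes V_{a'a}$ from $AR$ to $A'E$, define its partial transpose $V^\Gamma=\sum_{a,a'}|a\rangle\langle a'|\otimes V_{a'a}$, which maps $A'R$ to $AE$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $\psi_{ABC}$ and $\phi_{A'B'C'}$ purify $\rho_{AB}$ and $\sigma_{A'B'}$. The following are equivalent.*

*(a) $\rho\succ\sigma$.*

*(b) There are an isometry $F:B\to RB'$ and a completely positive map $\mathcal E_{AR\to A'}$ with $\mathcal E(F\rho F^\dagger)=\sigma$, whose Choi matrix satisfies $\operatorname{Tr}_{A'}J\le I$ and $\operatorname{Tr}_AJ\le I$.*

*(c) There are isometries $F:B\to RB'$ and $G:C'\to EC$ and an operator $V:AR\to A'E$ such that*

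$$\|V\|\le1,\qquad\|V^\Gamma\|\le1,\qquad VF|\psi\rangle=G|\phi\rangle .$$

**Theorem 1.** *We have $\rho\succ\sigma$ if and only if $\sigma^c\succ\rho^c$. Hence, if $\mathbf H$ is a conditional entropy, so is its dual $\mathbf H^\vee(\rho):=-\mathbf H(\rho^c)$.*

**Proof.** In Lemma 1(c), the contraction $V$ preserves the norm of $F|\psi\rangle$, so $V^\dagger V$ fixes this vector. Thus $V^\dagger G|\phi\rangle=F|\psi\rangle$. Since $(V^\dagger)^\Gamma=(V^\Gamma)^\dagger$, this is condition (c) for $\sigma^c\succ\rho^c$. The converse follows by symmetry. So $\mathbf H^\vee$ is monotone. It is clearly additive, and $\mathbf H^\vee(u_2)=-\mathbf H(\Phi_2)=1$ by (1). ∎

## 3 Main result: Optimal bounds on quantum conditional entropy

For $\alpha\in[\frac12,\infty]$, let $D_\alpha$ be the sandwiched Rényi divergence [16, 17]. For $\alpha\in[0,\frac12]$, let

$$D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\big(\rho^{s/2}\sigma\rho^{s/2}\big)^{1-\alpha},\qquad s=\frac{\alpha}{1-\alpha},$$

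where $\rho^0$ is the support projection. The two definitions agree at $\frac12$. Set

$$U_\alpha(\rho)=\max_{\omega_B}\big[-D_\alpha(\rho_{AB}\|I_A\otimes\omega_B)\big],$$

with the maximum over states.

Define $\beta^*$ by $1/\beta+1/\beta^*=2$ for $\beta\ge\frac12$, and put $\beta^*=\infty$ for $\beta<\frac12$. For $\beta\ge\frac12$, let $L_\beta=U_{\beta^*}$. For $\beta<\frac12$, let

$$L_\beta(\rho)=\sup_{\tau_B}\Big[-D_{\max}\Big(\rho_{AB}\,\Big\|\,I_A\otimes\rho_B^{\frac{1-s}2}\tau_B^{s}\rho_B^{\frac{1-s}2}\Big)\Big],\qquad s=\frac\beta{1-\beta},$$

where $\tau_B$ ranges over states with the same support as $\rho_B$.

Thus $L_0=H_{\min}$, and $U_0(\rho)=\log\|\operatorname{Tr}_A\rho_{AB}^0\|$ is the max-entropy of [4]. Both $L_1$ and $U_1$ equal the von Neumann conditional entropy $H(A|B)$. The following theorem is proved in Appendix B.

**Theorem 2.** *Let $\mathbf H$ be a conditional entropy. There are unique probability measures $\mu$ and $\nu$ on $[0,\infty]$ such that*

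$$\mathbf H(\omega_A\otimes\tau_B)=H_\mu(\omega_A),\qquad \mathbf H(\psi_{AB})=-H_\nu(\psi_A) \tag{2}$$

*for all product states and all pure states. For every state $\rho_{AB}$,*

$$H_{\min}(\rho)\le\int L_\beta(\rho)\,d\nu(\beta)\le\mathbf H(\rho)\le\int U_\alpha(\rho)\,d\mu(\alpha)\le U_0(\rho). \tag{3}$$

*The two inner bounds are optimal. For every $\nu$, the function $\int L_\beta\,d\nu$ is a conditional entropy with pure-state measure $\nu$. For every $\mu$, the function $\int U_\alpha\,d\mu$ is a conditional entropy with product-state measure $\mu$.*

The theorem tells us exactly when negativity is inevitable, once the unconditional entropy has been chosen.

**Corollary 1.** *Fix $\mu$ and $\rho$. All conditional entropies that reduce to $H_\mu$ on product states are negative on $\rho$ if and only if $\int U_\alpha(\rho)\,d\mu<0$. In particular, all those that reduce to the von Neumann entropy are negative on $\rho$ if and only if $H(A|B)_\rho<0$.*

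**Proof.** The integral is the greatest of these conditional entropies. ∎

When the two bounds meet, they determine $\mathbf H$ without any continuity assumption.

**Corollary 2.** *If $\mu$ is supported on $[\frac12,\infty]$ and $\nu$ is its image under $\alpha\mapsto\alpha^*$, then $\mathbf H=\int U_\alpha\,d\mu$. In particular, a conditional entropy that equals $H(A|B)$ on product states and pure states equals $H(A|B)$ on all states.*

**Proof.** Since $L_{\alpha^*}=U_\alpha$ for $\alpha\ge\frac12$, the two integrals in (3) coincide. ∎

## 4 Conditional entropies with prescribed values

### 4.1 Product states and pure states

Each measure in (2) is arbitrary on its own, but the two are not independent. Let

$$w(\alpha)=\max\Big\{1,\frac{\alpha}{|1-\alpha|}\Big\},\qquad w(1)=\infty,\quad w(\infty)=1 .$$

Call $(\mu,\nu)$ *compatible* if

$$\int_{(1,\infty]}(\ell-w)_+\,d\mu\le\int_{[0,1)}(\ell-w)_+\,d\nu\qquad\text{for all }\ell\ge1, \tag{4}$$

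and the same holds with $\mu$ and $\nu$ exchanged. Here $x_+=\max\{x,0\}$.

**Theorem 3.** *A conditional entropy satisfying (2) exists if and only if $(\mu,\nu)$ is compatible.*

The proof is in Appendix C. For point masses at $\alpha$ and $\beta$, compatibility reads $1/\alpha+1/\beta\ge2$.

### 4.2 Semiclassical states

The *flagged sum* $\rho\boxplus\sigma$ of positive operators on $AB$ and $A'B'$ is their direct sum, viewed as an operator on $(A\oplus A')\otimes(B\oplus B')$. Call a state *semiclassical* if, up to local isometries, it has the form

$$\rho=\boxplus_y\,\lambda_y\,p^y\otimes\psi^y, \tag{5}$$

with positive probabilities $\lambda_y$, local states $p^y$, and pure bipartite states $\psi^y$. Every pure state is semiclassical. Every classical state is interconvertible with a semiclassical one, by a permutation of Alice's values controlled by Bob's.

For $t\in[-\infty,\infty]$, let $\mathsf M_t[x_y]=\frac1t\log\sum_y\lambda_y2^{tx_y}$. At $t=-\infty,0,\infty$ this means the minimum, the mean, and the maximum, respectively. On the state (5), put

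$$H_{t,\mu,\nu}(\rho)=\mathsf M_t\big[H_\mu(p^y)-H_\nu(\psi^y_A)\big].$$

Call $(t,\mu)$ *classically admissible* if

$$H_\mu\Big(\sum_y\lambda_yp^y\Big)\ge\mathsf M_t[H_\mu(p^y)] \tag{6}$$

for all mixtures of probability vectors. This says that the right-hand side is a classical conditional entropy; explicit conditions on the parameters are given in [7]. Call $(t,\mu,\nu)$ *admissible* if $(t,\mu)$ and $(-t,\nu)$ are classically admissible and $(\mu,\nu)$ is compatible.

**Theorem 4.** *A function on semiclassical states is the restriction of a conditional entropy if and only if it equals $\int H_{t,\mu,\nu}\,dm$ for some probability measure $m$ on admissible triples.*

The proof uses a structural fact that holds on all states. Say that $\mathbf H$ *has order $t$* if $\mathbf H(\boxplus_y\lambda_y\rho_y)=\mathsf M_t[\mathbf H(\rho_y)]$ for all ensembles of bipartite states.

**Proposition 1.** *If $\mathbf H(\rho)<\mathbf H(\sigma)$ for every conditional entropy that has an order, then $\rho^{\otimes n}\succ\sigma^{\otimes n}$ for all large $n$. Every conditional entropy lies in the pointwise closed convex hull of those that have an order.*

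Both statements are proved in Appendix D. The proposition also gives our lower bound an operational meaning.

**Corollary 3.** *Let $\psi$ be pure and $\sigma$ arbitrary. If $-H_\beta(\psi_A)<L_\beta(\sigma)$ for all $\beta\in[0,\infty]$, then $\psi^{\otimes n}\succ\sigma^{\otimes n}$ for all large $n$. The non-strict inequalities are necessary.*

**Proof.** By Theorem 2, the hypothesis gives $\mathbf H(\psi)<\mathbf H(\sigma)$ for every $\mathbf H$, so Proposition 1 applies. Necessity holds because each $L_\beta$ is a conditional entropy. ∎

## 5 Conclusion

The two postulates fix the form of a conditional entropy on every pure state, and these values bound it from below on every mixed state. The conditional min-entropy is the weakest member of this family of optimal bounds. Duality turns the lower bounds into upper bounds, and the only constraint linking the pure-state and product-state values is (4) together with its mirror image.

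Two questions remain open. Each bound in (3) is optimal given one of the two measures, but we do not know the exact range of $\mathbf H(\rho)$ when both are prescribed. We also do not have an explicit description, on general mixed states, of the conditional entropies of a fixed order.

## A Conditional majorization in terms of contractions

### A.1 Proof of Lemma 1

*(b)⇔(c).* If $\mathcal E=\operatorname{Tr}_E[V(\cdot)V^\dagger]$, then

$$\operatorname{Tr}_{A'}J=(V^\dagger V)^T,\qquad \operatorname{Tr}_AJ=\big((V^\Gamma)^\dagger V^\Gamma\big)^T .$$

Also, $\mathcal E(F\rho F^\dagger)=\sigma$ says that $VF|\psi\rangle$ purifies $\sigma$. After enlarging $E$ if necessary, such purifications are exactly the vectors $G|\phi\rangle$.

*(a)⇒(b).* Write the conditionally mixing channel on the common system $A''$ as $\mathcal N=\mathcal E''(F(\cdot)F^\dagger)$. Shrink $R$ to the span of the vectors $\langle b'|F|b\rangle$. The condition on uniform inputs gives, by linearity,

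$$\mathcal N(I\otimes Z)=I\otimes\operatorname{Tr}_R[FZF^\dagger]$$

for all operators $Z$ on $B$. Taking matrix elements on $B'$, we get $\mathcal E''(I\otimes Z')=\operatorname{Tr}[Z']\,I$ for all $Z'$ on $R$. So tracing either copy of $A''$ out of the Choi matrix of $\mathcal E''$ gives the identity. Compressing the input to $A$ and the output to $A'$ yields (b).

*(b)⇒(a).* Let $d=|A|$ and $d'=|A'|$. Take the input space $A\oplus K$ and the output space $A'\oplus K'$, with $|K|=d'$ and $|K'|=d$. Consider the positive block-diagonal matrix

$$J\ \oplus\ \frac{(I-J_{AR})\otimes I_{K'}}{d}\ \oplus\ \frac{I_K\otimes(I-J_{RA'})}{d'}\ \oplus\ \frac{I_K\otimes J_R\otimes I_{K'}}{dd'},$$

where subscripts on $J$ denote marginals. Tracing out either $A\oplus K$ or $A'\oplus K'$ gives the identity. It is therefore the Choi matrix of a channel whose composition with $F$ is conditionally mixing. The output on $\rho$ is $\sigma$ plus a positive block on $K'B'$, and this block vanishes because the total trace is one. ∎

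Condition (c) is preserved by tensor products and flagged sums. It is also preserved by composition, since $(V_2V_1)^\Gamma=V_1^\Gamma V_2^\Gamma$. We use these facts freely, and we extend $\succ$ by scaling to positive operators of equal trace.

### A.2 Elementary conversions

**Lemma 2.** *Let $\{M_j\}$ be a POVM on $AB$, and let $p_j=\operatorname{Tr}[M_j\rho]$. If $N$ and $N_j$ are positive integers with $N_j\ge N\|\operatorname{Tr}_AM_j\|$, then $\rho\otimes u_N\succ\bigoplus_jp_ju_{N_j}$, where the latter state is local.*

**Proof.** Apply Lemma 1(b) with $R=B$ and $J=\sum_jM_j^T\otimes I_N\otimes u_{N_j}$, where the $u_{N_j}$ have orthogonal supports. ∎

The trivial POVM gives $\rho\succ u_k$ for $k\ge|A|$. The POVM $\{\Phi_k,I-\Phi_k\}$ gives $\Phi_k\otimes u_k\succ1$, as in [3]. Applying Theorem 1 to both relations, we obtain

$$\Phi_k\succ\rho\succ u_k\quad(k\ge|A|),\qquad \Phi_k\otimes u_k\succ1\succ\Phi_k\otimes u_k. \tag{7}$$

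For operators $\rho_y$ on the same system $AB$, we also have

$$\boxplus_y\rho_y\succ\sum_y\rho_y. \tag{8}$$

To see this, let Bob send his flag as $R$. Then use $V=I_A\otimes\sum_y|y\rangle_E\langle y|_Y\langle y|_R$ in Lemma 1(c), where $Y$ is Alice's flag.

## B Proof of Theorem 2

### B.1 The two measures

We use the following known result [5, 6], stated in [7, Proposition II.4]. A non-negative function of probability vectors that is additive, normalized, invariant under relabeling and embedding, and non-decreasing under doubly stochastic maps equals $H_\mu$ for some probability measure $\mu$. The restriction of a conditional entropy to local states has these properties [3]. Applying the result to $\mathbf H$ and to $\mathbf H^\vee$ gives (2).

For uniqueness, let $r_m=\epsilon\oplus(1-\epsilon)u_m$ and fix $\ell>0$. As $m\to\infty$, the ratio $H_\alpha(r_m)/\log m$ is uniformly bounded and tends to

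$$\begin{cases}1-\mathbf 1_{\alpha>1}\Big(1-\dfrac{\alpha}{\ell(\alpha-1)}\Big)_+&\text{if }\epsilon=m^{-1/\ell},\\[2ex] \mathbf 1_{\alpha<1}\Big(1-\dfrac{\alpha}{\ell(1-\alpha)}\Big)_+&\text{if }\epsilon=1-m^{-1/\ell}.\end{cases} \tag{9}$$

A finite measure on $[0,\infty)$ is determined by its integrals of the functions $x\mapsto(\ell-x)_+$. Hence $H_\mu$ determines $\mu$ on $(1,\infty]$ and on $[0,1)$. The total mass then fixes the atom at $1$.

### B.2 The extremal functions

**Lemma 3.** *Each $U_\alpha$ is a conditional entropy, equals $H_\alpha$ on local states, and satisfies $U_\alpha^\vee=L_\alpha$.*

**Proof.** The divergence $D_\alpha$ obeys data processing for $\alpha\ge\frac12$ [18, 19]. For $0<\alpha<\frac12$, its trace functional is the sandwiched one of order $1-\alpha$ with the arguments exchanged, so data processing holds again. The case $\alpha=0$ follows by taking a limit.

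Embedding $A$ leaves $D_\alpha(\rho\|I\otimes\omega)$ unchanged, and a conditionally mixing channel sends $I\otimes\omega$ to some $I\otimes\omega'$. So $U_\alpha$ is monotone. Its value on local states is immediate, and product choices of $\omega$ show that it is superadditive.

For $\alpha\ge\frac12$, the identity $U_\alpha(\rho)=-U_{\alpha^*}(\rho^c)$ is the known duality [16, 18]. Together with superadditivity, it gives additivity.

For $\alpha<\frac12$ we give a direct argument (compare [10]). Let $s=\alpha/(1-\alpha)\le1$. The reverse Hölder inequality gives

$$(\operatorname{Tr}Z^{1-\alpha})^{1/(1-\alpha)}=\inf_\tau\operatorname{Tr}[Z\tau^{-s}]$$

for $Z\ge0$, with the infimum over faithful states. Apply this on the support of $\rho$. Since $\tau\mapsto\tau^{-s}$ is operator convex, Sion's minimax theorem yields

$$2^{U_\alpha(\rho)}=\inf_\tau\big\|\operatorname{Tr}_A[\rho^{s/2}\tau^{-s}\rho^{s/2}]\big\| .$$

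Product choices of $\tau$ now give subadditivity.

Let $\psi_{ABC}$ purify $\rho$, let $\tau_C$ be the transpose of $\tau$ in the Schmidt bases, and put $K=\tau_C^{-s/2}\psi_C^{(s-1)/2}$. The operator inside the norm is the $B$ marginal of the vector $K|\psi\rangle$. Its norm equals that of the $AC$ marginal, which is

$$\|K\psi_{AC}K^\dagger\|=2^{D_{\max}(\psi_{AC}\|I_A\otimes(K^\dagger K)^{-1})}.$$

Taking the infimum gives $U_\alpha(\rho)=-L_\alpha(\rho^c)$. ∎

### B.3 Two measurements

**Lemma 4.** *Fix $\rho_{AB}$ and let $N=|B|^n$. There are local states $q_n^\pm$ such that $\rho^{\otimes n}\otimes u_N\succ q_n^\pm$ and*

$$0\le H_\alpha(q_n^\pm)-\log N-nU_\alpha(\rho)\le c\log(n+1). \tag{10}$$

*This holds for $q_n^+$ when $\alpha\in[\frac12,\infty]$ and for $q_n^-$ when $\alpha\in[0,\frac12]$. The constant $c$ depends only on $|AB|$.*

**Proof.** Let $v=(n+1)^{|AB|^2}$. We use two facts from [12, Lemmas 1 and 3].

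- There is a permutation-invariant state $\omega_n$ on $B^n$, with at most $v$ distinct eigenvalues, such that $\omega\le v\omega_n$ for every permutation-invariant state $\omega$.
- If $S$ has at most $v$ distinct eigenvalues, then applying the pinching $\mathcal P_S$ to the first argument lowers a sandwiched divergence $D_\gamma(\cdot\|S)$ by at most $2\log v$.

Put $S=I\otimes\omega_n$ and $T=\rho^{\otimes n}$. Each has at most $v$ distinct eigenvalues. For the sign $+$, let $M_j$ be the nonzero joint eigenprojections of $S$ and $\mathcal P_S(T)$. For the sign $-$, use those of $T$ and $\mathcal P_T(S)$.

Let $p_j=\operatorname{Tr}[M_jT]$ and $r_j=\operatorname{Tr}[M_jS]$. In the stated ranges of $\alpha$,

$$D_\alpha(p\|r)\ge D_\alpha(T\|S)-2\log v .$$

For the sign $+$, this is the second fact. For the sign $-$, apply that fact at order $1-\alpha$ with the arguments exchanged, and multiply by $\alpha/(1-\alpha)\le1$. At $\alpha=0$ there is no loss.

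Each $M_j$ is permutation invariant, so $k_j=\|\operatorname{Tr}_{A^n}M_j\|$ is attained on a permutation-invariant state. Thus $k_j\le vr_j$. Also $Nk_j\ge\operatorname{Tr}M_j\ge1$, so $N_j=\lceil Nk_j\rceil\le2Nvr_j$. The state $q=\bigoplus_jp_ju_{N_j}$ of Lemma 2 therefore satisfies

$$H_\alpha(q)=-D_\alpha\big(p\|(N_j)_j\big)\le\log(2Nv^3)-D_\alpha(T\|S)\le\log(2Nv^3)+nU_\alpha(\rho).$$

The last step uses additivity of $U_\alpha$. The lower bound in (10) holds because $U_\alpha$ is a conditional entropy. ∎

By (10), $\alpha\mapsto U_\alpha(\rho)$ is a uniform limit of continuous non-increasing functions on each of the two intervals. It is thus continuous and non-increasing on $[0,\infty]$. With Lemma 3 and Theorem 1, this shows that the integrals in (3) are conditional entropies with the stated measures. It also proves the two outer inequalities in (3).

### B.4 Combining the measurements

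The measure $\mu$ may charge both intervals, and the two measurements differ. We let an auxiliary local state choose between them.

Fix $n$, and write $\sigma=\rho^{\otimes n}\otimes u_N$ and $q^\pm=q_n^\pm$. Let $r=(1-\frac1m)\oplus\frac1mu_m$. Both conversions in Lemma 4 start with Bob sending his whole system. Alice can therefore read the value of $r$, keep it, and apply the $+$ map on the first block and the $-$ map on the second. This controlled map satisfies Lemma 1(b), so

$$\sigma\otimes r\succ q:=\Big(1-\frac1m\Big)q^+\oplus\frac1m\,(q^-\otimes u_m).$$

Hence $\mathbf H(\sigma)\le\int[H_\alpha(q)-H_\alpha(r)]\,d\mu(\alpha)$. For $\alpha\ne1,\infty$, the integrand equals

$$\frac1{1-\alpha}\log\Big[\theta\,2^{(1-\alpha)H_\alpha(q^+)}+(1-\theta)\,2^{(1-\alpha)H_\alpha(q^-)}\Big],\qquad \theta=\frac{(1-1/m)^\alpha}{(1-1/m)^\alpha+m^{1-2\alpha}}.$$

It lies between $H_\alpha(q^+)$ and $H_\alpha(q^-)$, and by continuity this also holds at $\alpha=1,\infty$.

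As $m\to\infty$, the integrand tends to $H_\alpha(q^-)$ for $\alpha<\frac12$ and to $H_\alpha(q^+)$ for $\alpha>\frac12$. The cases $\alpha=1,\infty$ are checked directly. At $\alpha=\frac12$, both of these values obey (10). Dominated convergence gives

$$n\mathbf H(\rho)+\log N\le\log N+n\int U_\alpha(\rho)\,d\mu+c\log(n+1).$$

Dividing by $n$ and letting $n\to\infty$ proves the inner upper bound in (3). Applying that bound to $\mathbf H^\vee$ and $\rho^c$ gives

$$-\mathbf H(\rho)\le\int U_\beta(\rho^c)\,d\nu=-\int L_\beta(\rho)\,d\nu ,$$

which is the inner lower bound. ∎

## C Proof of Theorem 3

### C.1 Necessity

On local states, $L_\beta=H_{\beta^*}$. So (3) gives $H_\mu\ge\int H_{\beta^*}\,d\nu(\beta)$. Evaluate this on the first family in (9). We have $\beta^*>1$ exactly when $\beta<1$, and then $w(\beta^*)=w(\beta)$. The limit is therefore (4). The exchanged inequality is the same statement for $\mathbf H^\vee$.

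### C.2 An extension lemma

**Lemma 5.** *Let $\mathcal S$ be a class of states that is closed under tensor products and local isometries and contains all $u_k$ and $\Phi_k$. Every monotone, additive, normalized function $\mathbf F$ on $\mathcal S$ extends to a conditional entropy.*

**Proof.** Let $\mathcal G$ be the Grothendieck group of all states, up to local isometries, under $\otimes$. Preorder it by the cone $\{[\sigma]-[\rho]:\rho\succ\sigma\}$. By (7), $[u_2]$ is an order unit.

Suppose $\rho,\sigma\in\mathcal S$ and $[\rho]\le[\sigma]$. Then $\rho\otimes\gamma\succ\sigma\otimes\gamma$ for some state $\gamma$. Iterating and using (7), we find a fixed $k$ such that

$$\rho^{\otimes n}\otimes\Phi_k\succ\rho^{\otimes n}\otimes\gamma\succ\sigma^{\otimes n}\otimes\gamma\succ\sigma^{\otimes n}\otimes u_k$$

for all $n$. Hence $\mathbf F(\rho)\le\mathbf F(\sigma)$.

So $\mathbf F$ defines an order-preserving homomorphism to $\mathbb R$ on a subgroup containing the order unit. Every such homomorphism extends to an order-preserving homomorphism on the whole group, by the Hahn–Banach theorem for ordered abelian groups [20]. ∎

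### C.3 Sufficiency

Apply Lemma 5 to the states $p\otimes\psi$ with $p$ local and $\psi$ pure. The function $H_\mu(p)-H_\nu(\psi_A)$ is additive and normalized. The next lemma shows that it is monotone, and hence also well defined.

**Lemma 6.** *Let $(\mu,\nu)$ be compatible. Suppose $p_X\otimes\psi_{AB}\succ q_Y\otimes\phi_{A'B'}$, with $p,q$ local and $\psi,\phi$ pure. Define*

$$f(\alpha)=H_\alpha(q)-H_\alpha(p),\qquad g(\beta)=H_\beta(\psi_A)-H_\beta(\phi_{A'}).$$

*Then $\int f\,d\mu+\int g\,d\nu\ge0$.*

**Proof.** Restrict each system to the support of its marginal.

*Step 1: an intertwining relation.* Purify $p$ and $q$ by $\pi_{XC}$ and $\pi'_{YC'}$. Lemma 1(c) gives $V:XAR\to YA'E$ with

$$V\big(|\pi\rangle\otimes F|\psi\rangle\big)=G|\pi'\rangle\otimes|\phi\rangle .$$

Since $V^\dagger V$ fixes the input vector, the marginals on $B'$ and $C$ are unchanged by $V$. Thus $F|\psi\rangle=W|\phi\rangle$ and $G|\pi'\rangle=W'|\pi\rangle$ for isometries $W:A'\to AR$ and $W':X\to YE$. As $p$ and $\phi_{A'}$ are invertible,

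$$V(I_X\otimes W)=W'\otimes I_{A'} . \tag{11}$$

The channels $\Lambda=\operatorname{Tr}_R[W(\cdot)W^\dagger]$ and $\Lambda'=\operatorname{Tr}_E[W'(\cdot)W'^\dagger]$ satisfy $\Lambda(\phi_{A'})=\psi_A$ and $\Lambda'(p)=q$.

*Step 2: left inverses of $W$.* Let $P$ and $Q$ be projections on $X$ and $Y$ with $\theta=\operatorname{Tr}[Q\Lambda'(P)]>0$. Put $K=QW'P$, so that $\operatorname{Tr}[K^\dagger K]=\theta$. Define

$$M=\theta^{-1}\operatorname{Tr}_X[K^\dagger V]:AR\to A' .$$

Then $MW=I$ by (11), and $M^\Gamma=\theta^{-1}\operatorname{Tr}_Y[(K^\Gamma)^\dagger V^\Gamma]$. Hence $\|M\|\le\|K\|_1/\theta$ and $\|M^\Gamma\|\le\|K^\Gamma\|_1/\theta$.

The operators $K$ and $K^\Gamma$ have Hilbert–Schmidt norm $\sqrt\theta$, and their ranks are at most $\operatorname{Tr}P$ and $\operatorname{Tr}Q$, respectively. Therefore

$$\|M\|^2\le\kappa:=\frac{\operatorname{Tr}P}{\theta},\qquad\|M^\Gamma\|^2\le\kappa':=\frac{\operatorname{Tr}Q}{\theta}.$$

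Write $M=\sum_rM_r\otimes\langle r|$ and $W=\sum_rW_r\otimes|r\rangle$, and let $\Theta(Z)=\sum_rM_rZM_r^\dagger$. The two norm bounds say that $\Theta(I)\le\kappa I$ and that $\operatorname{Tr}\Theta(Z)\le\kappa'\operatorname{Tr}Z$ for $Z\ge0$. For $Z>0$, the identity $\sum_rM_rW_r=I$ gives

$$\begin{pmatrix}\Theta(Z)&I\\ I&\Lambda^\dagger(Z^{-1})\end{pmatrix}=\sum_r\begin{pmatrix}M_rZ^{1/2}\\ W_r^\dagger Z^{-1/2}\end{pmatrix}\begin{pmatrix}M_rZ^{1/2}\\ W_r^\dagger Z^{-1/2}\end{pmatrix}^{\!\dagger}\ge0 .$$

Taking the Schur complement,

$$\Lambda^\dagger(Z^{-1})^{-1}\le\Theta(Z). \tag{12}$$

*Step 3: a bound on $g$.* Fix $\beta\in(0,1)$. Put $s=\beta/(1-\beta)$, $Z=\psi_A^{1-\beta}$, and $S=\Lambda^\dagger(Z^{-1})$. Then $\operatorname{Tr}[\phi_{A'}S]=\operatorname{Tr}\psi_A^\beta=\operatorname{Tr}Z^s$. We claim that

$$\operatorname{Tr}S^{-s}\le\kappa'\kappa^{w(\beta)-1}\operatorname{Tr}Z^s .$$

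If $s\le1$, the operator Jensen inequality gives $S^s\ge\Lambda^\dagger(Z^{-s})$. Then $S^{-s}\le\Theta(Z^s)$ by (12), and the claim follows. If $s\ge1$, then (12) and the scalar Jensen inequality, applied in an eigenbasis of $\Theta(Z)$, give

$$\operatorname{Tr}S^{-s}\le\operatorname{Tr}\Theta(Z)^s\le\kappa^{s-1}\operatorname{Tr}\Theta(Z^s),$$

and the claim follows again.

Hölder's inequality $\operatorname{Tr}\phi_{A'}^\beta\le(\operatorname{Tr}[\phi_{A'}S])^\beta(\operatorname{Tr}S^{-s})^{1-\beta}$ now yields

$$g(\beta)\ge\log\frac{\operatorname{Tr}P}{\operatorname{Tr}Q}+w(\beta)\log\frac{\theta}{\operatorname{Tr}P}. \tag{13}$$

By continuity, this also holds at $\beta=0$.

*Step 4: bounds on $f$.* Let $P_i$ be the eigenprojections of $p^{\otimes n}$, with eigenvalues $p_i$ and ranks $m_i$. Define $Q_j$, $q_j$, and $m'_j$ likewise for $q^{\otimes n}$. Each family has at most $v=\operatorname{poly}(n)$ members. Put $T_{ij}=\operatorname{Tr}[Q_j\Lambda'^{\otimes n}(P_i)]/m_i$. Then

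$$\sum_jT_{ij}=1,\qquad\sum_im_ip_iT_{ij}=m'_jq_j .$$

For $x\ge1$, define

$$h(x)=\sup_{n,i,j:\,T_{ij}>0}\ \frac1n\Big(\log\frac{m_i}{m'_j}+x\log T_{ij}\Big).$$

Applying (13) to $n$ copies gives $g(\beta)\ge h(w(\beta))$ for $\beta<1$. Since $w$ maps $[0,1)$ onto $[1,\infty)$, the function $h$ is finite. As a finite supremum-valued envelope of non-increasing affine functions, it is convex, non-increasing, and continuous on $[1,\infty)$.

For $0<\alpha<1$, choose $i$ maximizing $m_ip_i^\alpha$, and then $j$ with $T_{ij}\ge1/v$. Since $m'_jq_j\ge m_ip_i/v$,

$$(\operatorname{Tr}q^\alpha)^n\ge m'_jq_j^\alpha\ge v^{-1-\alpha}(m'_j/m_i)^{1-\alpha}(\operatorname{Tr}p^\alpha)^n .$$

Letting $n\to\infty$ gives $f(\alpha)\ge-h(x)$ for every $x\ge1$.

For $1<\alpha<\infty$, choose $j$ maximizing $m'_jq_j^\alpha$, and then $i$ with $m_ip_iT_{ij}\ge m'_jq_j/v$. We obtain

$$(\operatorname{Tr}q^\alpha)^n\le v^{1+\alpha}(m_i/m'_j)^{\alpha-1}T_{ij}^\alpha(\operatorname{Tr}p^\alpha)^n .$$

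Letting $n\to\infty$ gives $f(\alpha)\ge-h(w(\alpha))$, which extends to $\alpha=\infty$ by continuity.

In particular, $c=\inf h$ is finite. By continuity, $f\ge-c$ and $g\ge c$ on all of $[0,1]$.

*Step 5: duality and integration.* By Theorem 1, $\phi_{A'}\otimes\pi'\succ\psi_A\otimes\pi$. In this conversion, $f$ and $g$ exchange roles. Steps 1–4 thus give a continuous, convex, non-increasing function $\tilde h$ with $f\ge\tilde h\circ w$ on $[0,1)$ and $g\ge-\tilde h\circ w$ on $(1,\infty]$.

Set $h_1=h-c$ and $h_2=(\tilde h+c)_+$. On all of $[0,\infty]$,

$$f+c\ge\mathbf 1_{[0,1)}\,h_2\circ w-\mathbf 1_{(1,\infty]}\,h_1\circ w,$$

$$g-c\ge\mathbf 1_{[0,1)}\,h_1\circ w-\mathbf 1_{(1,\infty]}\,h_2\circ w .$$

Each $h_i$ is non-negative, continuous, convex, and non-increasing. It is therefore a non-negative constant plus an integral of the functions $(\ell-x)_+$ against a positive measure. Dividing (4) by $\ell$ and letting $\ell\to\infty$ handles the constant. Hence (4) and its mirror image hold with $h_i\circ w$ in place of $(\ell-w)_+$.

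Integrate the first inequality against $\mu$ and the second against $\nu$, and add them. This gives $\int f\,d\mu+\int g\,d\nu\ge0$. ∎

## D Proofs of Proposition 1 and Theorem 4

### D.1 Proof of Proposition 1

We use [13, Theorem 8.6] in the form stated in [7, Theorem III.1]. An element $u\ge1$ of a preordered semiring is *power universal* if $a\le b$ implies $b\le au^k$ for some $k$.

> Let $S$ be a zerosumfree preordered semidomain with a power universal element $u$. Let $|\cdot|:S\to\mathbb R_+$ be a surjective homomorphism with trivial kernel, such that $|a|=|b|$ exactly when $a$ and $b$ are joined by a chain of comparable elements. Let $x,y\ne0$ satisfy $|x|=|y|$, with $y$ power universal. Suppose that:
>
> - $\chi(x)<\chi(y)$ in the order of the target, for every monotone homomorphism $\chi$ with trivial kernel into $(\mathbb R_+,+,\cdot)$ or $(\mathbb R_+,\max,\cdot)$, each with the usual or the reversed order, that is not constant on all comparable pairs;
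> - $\Delta(x)<\Delta(y)$ for every monotone additive map $\Delta:S\to\mathbb R$ with $\Delta(ab)=\Delta(a)|b|+|a|\Delta(b)$ and $\Delta(u)=1$.
>
> Then $x^n\le y^n$ for all large $n$.

Let $S$ consist of the positive bipartite operators up to local isometries, with the operations $\boxplus$ and $\otimes$. Let $a\le b$ mean $a\succ b$, and let $|\cdot|$ be the trace. By (7), $u_2$ is power universal, and operators of equal trace have a common upper bound. So the hypotheses on $S$ hold.

By (8) and Theorem 1, the scalars $\lambda\boxplus\lambda'$ and $\lambda+\lambda'$ are interconvertible. Also $\chi(u_2)\ne1$, since otherwise $\chi$ would be constant on comparable pairs. On states, each of the functions $\log\chi/\log\chi(u_2)$ and $\Delta$ is therefore a conditional entropy. Each has an order:

- If the target uses ordinary addition, then $\chi$ is additive and non-negative on scalars, so $\chi(\lambda)=\lambda$. The order is $\log\chi(u_2)$.
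- If the target uses the maximum, then $\chi$ is non-decreasing on scalars and $\chi(2\lambda)=\chi(\lambda)$, so $\chi(\lambda)=1$ for $\lambda>0$. The order is $\pm\infty$.
- For probabilities $\lambda_y$, we have $\sum_y\Delta(\lambda_y)=\Delta(1)=0$. So $\Delta$ has order $0$.

Take $x=\rho\otimes u_k$ and $y=\sigma\otimes u_k$, with $k$ so large that $u_2\succ y$. Then $y$ is power universal, and the theorem gives $x^{\otimes n}\succ y^{\otimes n}$ for large $n$. Tensoring with $\Phi_k^{\otimes n}$ and using (7) removes the uniform states. This proves the first assertion.

Now suppose that a conditional entropy $\mathbf H$ lies outside the closed convex hull. By separation, there are finitely many states $\rho_i$, reals $c_i$ and $a$, and $\delta>0$ such that

$$\sum_ic_i\mathbf H(\rho_i)+\delta<a<\sum_ic_i\mathbf H'(\rho_i)-\delta$$

for all $\mathbf H'$ that have an order. The values $\mathbf H'(\rho_i)$ are uniformly bounded by (7). We may therefore take $c_i$ and $a$ rational, and after scaling, integers.

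Forming tensor products of the $\rho_i$ and $u_2$, we obtain states $\rho$ and $\sigma$ with $\mathbf H(\rho)>\mathbf H(\sigma)$ but $\mathbf H'(\rho)<\mathbf H'(\sigma)$ for all such $\mathbf H'$. This contradicts the first assertion. ∎

### D.2 Proof of Theorem 4

*Necessity.* Suppose first that $\mathbf H$ has order $t$ and measures $\mu,\nu$. Its restriction to semiclassical states is then $H_{t,\mu,\nu}$. By (8), $(t,\mu)$ satisfies (6). Complements commute with flagged sums, so $\mathbf H^\vee$ has order $-t$, and $(-t,\nu)$ satisfies (6) as well. By Theorem 3, the triple is admissible.

Give probability measures the weak topology. Conditions (4) and (6) are closed, so the admissible triples form a compact set. On this set, $H_{t,\mu,\nu}(\rho)$ is continuous for each $\rho$. The averages $\int H_{t,\mu,\nu}\,dm$ therefore form a convex set that is compact under pointwise convergence. By Proposition 1, it contains the restriction of every conditional entropy.

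*Sufficiency.* Fix an admissible triple. Inequality (6) extends to mixtures of density operators: dephase them in an eigenbasis of the mixture, which cannot lower their entropies.

Suppose that

$$\boxplus_y\lambda_y\,p^y\otimes\psi^y\ \succ\ \boxplus_z\lambda'_z\,q^z\otimes\phi^z,$$

and take $F$ and $\mathcal E$ from Lemma 1(b). Let $\Pi_z$ project onto Bob's output block $z$. Write

$$\Pi_zF\psi^yF^\dagger\Pi_z=T_{yz}\psi^{yz},$$

with $\psi^{yz}$ a pure state, omitting terms with $T_{yz}=0$. Then $\sum_zT_{yz}\psi^{yz}_A=\psi^y_A$ and

$$\sum_y\lambda_yT_{yz}\,\mathcal E(p^y\otimes\psi^{yz})=\lambda'_z\,q^z\otimes\phi^z .$$

The map $\mathcal E$ does not increase the trace, so summing over $z$ shows that each $\mathcal E(p^y\otimes\psi^{yz})$ has trace one. Since $\phi^z$ is pure, this operator equals $q^{yz}\otimes\phi^z$ for a local state $q^{yz}$. Hence

$$p^y\otimes\psi^{yz}\succ q^{yz}\otimes\phi^z,\qquad\sum_y\lambda_yT_{yz}\,q^{yz}=\lambda'_zq^z .$$

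Give the pairs $(y,z)$ the weights $\lambda_yT_{yz}$. Exponential means can be taken in stages, and $-\mathsf M_{-t}[x]=\mathsf M_t[-x]$. Therefore

$$\begin{aligned}\mathsf M_t\big[H_\mu(p^y)-H_\nu(\psi^y_A)\big]&\le\mathsf M_t\big[H_\mu(p^y)-H_\nu(\psi^{yz}_A)\big]\\&\le\mathsf M_t\big[H_\mu(q^{yz})-H_\nu(\phi^z_{A'})\big]\\&\le\mathsf M_t\big[H_\mu(q^z)-H_\nu(\phi^z_{A'})\big].\end{aligned}$$

The first inequality is (6) for $(-t,\nu)$, the second is Lemma 6, and the third is (6) for $(t,\mu)$.

Thus $H_{t,\mu,\nu}$ is monotone, and in particular it does not depend on the decomposition (5). It is also additive and normalized. Every average of such functions has the same three properties, and so extends to a conditional entropy by Lemma 5. ∎
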